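# Changing matrix games with bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat a zero-sum game whose $m\times k$ payoff matrix is chosen anew by an adversary in each of $T$ rounds. They see only the entry they play, and they want the total payment to match the value of the summed game. Cardoso, Abernethy, Wang and Xu (2019) achieved error $\tilde O(T^{5/6})$ for this problem, against $\tilde O(\sqrt T)$ with full information. We show that the optimal error is $(mk\log mk)^{1/3}T^{2/3}$, up to a universal constant. If the players must randomize independently it is $(mk\log mk)^{1/4}T^{3/4}$. We also determine how one player's guarantee trades off against the other's. The algorithm adapts the optimistic method that O'Donoghue, Lattimore and Osband developed for a fixed matrix.

## 1 Zero-sum games with changing payoffs

In the game with matrix $S\in\mathbb R^{m\times k}$, the row player pays $S_{ij}$ to the column player. We assume $m,k\ge2$ and write
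$$V(S)=\min_{y\in\Delta_m}\max_{x\in\Delta_k}y^\top Sx$$
for the value, where $\Delta_p$ is the set of distributions on $p$ actions. The value is neither convex nor concave in $S$, but it is monotone. With $z^+=\max(z,0)$,
$$V(S)\le V(U)+\max_{i,j}(S_{ij}-U_{ij})^+. \tag{1}$$

An *online matrix game* [5] is a sequence $A^1,\dots,A^T\in[0,1]^{m\times k}$. One algorithm selects the actions of both players. Its benchmark is $V(S)$ with $S=\sum_tA^t$, the amount each player could have secured with a fixed mixed strategy chosen in hindsight.

### 1.1 Learning from bandit feedback

In round $t$ the algorithm maps the history of actions and payments to a distribution $p^t$ on entries. The adversary picks $A^t$. Then $(i_t,j_t)\sim p^t$ is drawn, and only $r_t=A^t_{i_tj_t}$ is revealed. An *adaptive* adversary may use the history, while an *oblivious* one fixes the sequence in advance. We call the algorithm *uncorrelated* if every $p^t$ is a product distribution, so that the players need no shared secret randomness.

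The quantity of interest is
$$D=\sum_{t=1}^Tr_t-V(S),$$
whose magnitude is the *Nash equilibrium regret* of [5]. Negative $D$ hurts the column player and positive $D$ hurts the row player. An algorithm is **$(a,b)$-accurate** if, for every adversary,
$$\mathbb E(-D)^+\le a\qquad\text{and}\qquad \mathbb E D^+\le b .$$
It is **$(a,b)$-accurate in the mean** if it meets the weaker requirement $-a\le\mathbb ED\le b$. Exchanging the players if necessary, we take $a\le b$.

### 1.2 Main results

For bandit feedback, Cardoso et al. [5] give an uncorrelated algorithm whose regret is $\tilde O(T^{5/6})$ times a polynomial in $m$ and $k$. We know of no later improvement, nor of a lower bound beyond $\sqrt T$. We close this gap. Up to universal constants, and truncated at $T$, the minimax regret is as follows.

| Algorithms | Previous upper bound | Minimax regret |
|---|---|---|
| all | $\tilde O(T^{5/6})$ | $(mk\log mk)^{1/3}\,T^{2/3}$ |
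| uncorrelated | $\tilde O(T^{5/6})$ | $(mk\log mk)^{1/4}\,T^{3/4}$ |

The upper bounds hold for $\mathbb E|D|$, and the lower bounds hold even for $|\mathbb ED|$.

These rates are the symmetric case of a more general result. Let
$$L=\log(2mkb/a).$$
For $\sqrt{kTL}\lesssim a\le b\lesssim T$, we show that $(a,b)$-accuracy is possible exactly when
$$ab^2\gtrsim mkT^2L .$$
For uncorrelated algorithms there is exactly one more condition, $b^4\gtrsim mkT^3L$. Both statements are up to universal constants.

The restriction on $a$ loses only a logarithm. When all rows are equal the column player faces a $k$-armed adversarial bandit, so $a\gtrsim\min(\sqrt{kT},T)$ is unavoidable [1].

## 2 Applications

**Mediated contests.** Suppose a mediator directs two parties through a long sequence of encounters with drifting stakes, and promises each roughly its security level in hindsight. Our results say which pairs of promises can be kept. For fixed $m$ and $k$, protecting one party to within $\tilde O(\sqrt T)$ exposes the other to an error of $\tilde\Theta(T^{3/4})$.

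**The worth of a shared coin.** In a known zero-sum game, correlating the two players' actions does not change the equilibrium payment. Here it changes the rate from $T^{3/4}$ to $T^{2/3}$. Some entries are seen only when both players deviate, and a shared coin lets them deviate in the same round.

## 3 Optimistic play in changing games

O'Donoghue, Lattimore and Osband [11] learn a fixed game by solving a matrix of upper confidence bounds. They also show that Thompson sampling, which is optimistic only some of the time, can be exploited by the opponent.

A similar difficulty arises here. If $\hat S$ is an unbiased estimate of $S$, the minimum in $V(\hat S)$ selects the rows that happen to be underestimated. The column player can then lose an amount comparable to the estimation error. With only about $a$ rounds of exploration that error is far larger than $a$. We therefore track the value of a matrix $U$ that dominates $S$ with high probability, and apply (1).

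The bonus in $U$ must be as large as $b$, yet cost the column player only $a$. To arrange this we add a virtual row $0$, which stands for playing a uniformly random row. Row $0$ starts with a small bonus that grows with its uncertainty. All other rows receive their whole bonus at the start. This does not raise the initial value, because the minimizer can choose row $0$. Part of the advance is then withdrawn over time to pay for exploration.

### 3.1 The upper confidence matrix

Extend every $m\times k$ matrix by a row $0$ equal to the average of its rows. This leaves its value unchanged. For $i\ge1$ let
$$\hat A^t_{ij}=r_t\mathbf 1\{(i_t,j_t)=(i,j)\}/p^t_{ij},$$
and put
$$\hat S^t=\sum_{s\le t}\hat A^s,\qquad W^t_j=\sum_{s\le t}\sum_{i=1}^m\frac1{m^2p^s_{ij}} .$$

Let $\tau=a/L$ and $\Theta=\{2^{-s}b/L:s=0,1,\dots\}\cap[\tau,\infty)$. As in the K-learning analysis of [11], the bonus comes from bounding a cumulant generating function and optimizing a temperature:
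$$B(w)=\min_{\theta\in\Theta}\Big(\theta L+\frac w{2\theta}\Big).$$
The function $B$ is increasing and $1/(2\tau)$-Lipschitz, with $B(0)\le2a$ and $B(b^2/L)\le2b$. The optimistic matrix has $m+1$ rows:
$$U^t_{0j}=\hat S^t_{0j}+B(W^t_j),\qquad U^t_{ij}=\hat S^t_{ij}+4b-\frac{2bt}T\quad(i\ge1).$$

Following [5], we smooth the value using the entropy $H$:
$$\Phi(U)=\min_{y\in\Delta_{m+1}}\max_{x\in\Delta_k}\ y^\top Ux+\tau H(x)-\tau H(y). \tag{2}$$
Below, $u_m$ and $u_k$ are uniform distributions.

> **Algorithm 1: optimism for changing games.** For $t=1,\dots,T$:
>
> 1. Let $(y,x)$ be the saddle point of (2) for $U^{t-1}$.
> 2. Set $\bar y_i=y_i+y_0/m$ for $i\ge1$, and $\gamma=\big(a+(1-y_0)b\big)/T$.
> 3. Draw $(i_t,j_t)$ from one of the following distributions.
>    - Correlated version: $p^t=(1-\gamma)\bar yx^\top+\tfrac\gamma2(\bar y+u_m)u_k^\top$.
>    - Uncorrelated version: $p^t=\big((1-\tfrac\gamma2)\bar y+\tfrac\gamma2u_m\big)\big((1-\tfrac\gamma2)x+\tfrac\gamma2u_k\big)^\top$.

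### 3.2 Regret bound

**Theorem 1.** *Let $0<a\le b\le T/4$ satisfy*
$$a^2\ge8kTL\qquad\text{and}\qquad ab^2\ge8mkT^2L .$$
*Then the correlated version of Algorithm 1 is $(7a,12b)$-accurate against adaptive adversaries. If also $b^4\ge16mkT^3L$, so is the uncorrelated version.*

*Proof.* Write $\mathbb E^t$ for expectation given everything before the draw of $(i_t,j_t)$, including $A^t$. We drop the index $t$ on $x,y,\bar y,\gamma,p$.

**Sampling probabilities.** We have $a/T\le\gamma\le1/2$. In both versions, $p_{ij}\ge(1-\gamma)\bar y_ix_j$ and $p_{ij}\ge\gamma\bar y_i/(4k)$. Since $\tau\ge8kT/a$, it follows that
$$\frac{\bar y_ix_j}{p_{ij}}\le1+2\gamma\le2,\qquad \frac{\bar y_i}{p_{ij}}\le\frac{4kT}a\le\frac\tau2 . \tag{3}$$

In the correlated version, $p_{ij}\ge a/(2mkT)$. In the uncorrelated version there are two cases.

- If $y_0\ge1/2$, then $\bar y_i\ge1/(2m)$ and $p_{ij}\ge a/(8mkT)$.
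- If $y_0<1/2$, then $\gamma\ge b/(2T)$ and $p_{ij}\ge\gamma^2/(4mk)\ge b^2/(16mkT^2)$.

In every case the hypotheses give
$$p_{ij}\ge TL/b^2. \tag{4}$$

Let $w_t=\bar y_{i_t}x_{j_t}/p_{i_tj_t}$. Then $y^\top\hat A^tx=r_tw_t$, $\mathbb E^tw_t=1$ and $w_t\le1+2\gamma$.

Write $\Phi_t=\Phi(U^t)$. Because $-\tau\log(m+1)\le\Phi-V\le\tau\log k$,
$$\big|(\Phi_T-\Phi_0)-(V(U^T)-V(U^0))\big|\le a. \tag{5}$$
Also $0\le V(U^0)\le B(0)\le2a$, since the minimizer may choose row $0$.

**The column player.** Let $G=U^t-U^{t-1}$. Then
$$(G^\top y)_j=f_j+g_j-\frac{2b(1-y_0)}T,$$
where $f_j=\sum_{i\ge1}\bar y_i\hat A^t_{ij}$ and $g_j=y_0\big(B(W_j^t)-B(W_j^{t-1})\big)$. Using $y_0/m\le\bar y_i$,
$$0\le g_j\le\frac1{2\tau m}\sum_{i\ge1}\frac{\bar y_i}{p_{ij}} .$$
So (3) gives $0\le f_j\le\tau/2$, $g_j\le1/4\le\tau/2$ and $x_jg_j\le1/\tau$. In particular $(f_j+g_j)^2\le f_j^2+2\tau g_j$.

Put $Q_t=\sum_jx_jf_j^2$. Lemma 1 below and the inequality $e^z\le1+z+z^2$ for $z\le1$ yield
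$$
\begin{aligned}
\Phi_t-\Phi_{t-1}&\le r_tw_t+\frac{Q_t+3k}\tau-\frac{2b(1-y_0)}T\\
&\le r_t+\frac{2a}T+\frac{Q_t+3k}\tau .
\end{aligned}
$$
The second line uses $r_tw_t\le r_t+2\gamma$. Here the withdrawn bonus cancels the part of the exploration cost that depends on $b$.

Sum over $t$ and apply (1) and (5):
$$-D\le5a+\sum_t\frac{Q_t+3k}\tau+\max_{i,j}(S_{ij}-U^T_{ij})^+ .$$
The right side is nonnegative, so it also bounds $(-D)^+$. By (3), $\mathbb E^tQ_t\le\sum_{i,j}x_j\bar y_i^2/p_{ij}\le2k$. The middle term therefore has expectation at most $5kT/\tau\le a$. The last term has expectation at most $a$ by Lemma 2. Hence $\mathbb E(-D)^+\le7a$.

**The row player.** Entrywise, $G\ge\hat A^t-2b/T$. Put $v=\hat A^tx\ge0$ and $Q_t'=\sum_{i\ge0}y_iv_i^2$. Lemma 1 and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\Phi_t-\Phi_{t-1}\ge r_tw_t-\frac{Q'_t}{2\tau}-\frac{2b}T .$$

By (4), $W_j^T\le b^2/L$, so $U^T\le\hat S^T+2b$ entrywise. Sum over $t$, use $r_t-r_tw_t\le(1-w_t)^+$, and apply (1) and (5):
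$$D\le a+4b+\sum_t(1-w_t)^++\sum_t\frac{Q_t'}{2\tau}+\max_{i,j}(\hat S^T_{ij}-S_{ij})^+ .$$
Again the right side is nonnegative. We bound the expectations of its last three terms.

- Since $\mathbb E^tw_t=1$, we have $\mathbb E^t(1-w_t)^+=\mathbb E^t(w_t-1)^+\le2\gamma$. The first sum contributes at most $4b$.
- By Jensen's inequality, $Q_t'\le\sum_{i\ge1}\bar y_iv_i^2$. Thus $\mathbb E^tQ_t'\le\sum_{i,j}\bar y_ix_j^2/p_{ij}\le2m$. The second sum contributes at most $mTL/a\le b^2/(8kT)\le b$.
- The maximum contributes at most $2b$, by Lemma 2.

Hence $\mathbb ED^+\le12b$. ∎

**Lemma 1.** *If $(y,x)$ is the saddle point of (2) for $U$, then for every matrix $G$,*
$$-\tau\log\sum_iy_ie^{-(Gx)_i/\tau}\ \le\ \Phi(U+G)-\Phi(U)\ \le\ \tau\log\sum_jx_je^{(G^\top y)_j/\tau}.$$

*Proof.* Maximizing over $x$ gives $x_j\propto e^{(U^\top y)_j/\tau}$ and
$$\Phi(U)=\tau\log\sum_je^{(U^\top y)_j/\tau}-\tau H(y).$$
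The same expression with $U+G$ in place of $U$, and the same $y$, is an upper bound on $\Phi(U+G)$. Subtracting proves the right inequality. The left one follows in the same way with $x$ held fixed. ∎

**Lemma 2.** *If (4) holds in every round, then*
$$\mathbb E\max_{i,j}(S_{ij}-U^T_{ij})^+\le a,\qquad \mathbb E\max_{i,j}(\hat S^T_{ij}-S_{ij})^+\le2b .$$

*Proof.* Fix an entry. Let $W=W_j^T$ if $i=0$, and $W=\sum_t1/p^t_{ij}$ otherwise. The estimate $\hat A^t_{ij}$ is nonnegative and conditionally unbiased. Its conditional second moment is at most the $t$-th increment of $W$. From $e^{-z}\le1-z+z^2/2$ and the tower property, the variable
$$M_\theta=\exp\Big(\frac{S_{ij}-\hat S^T_{ij}}\theta-\frac W{2\theta^2}\Big)$$
has expectation at most $1$ for each $\theta>0$.

We have $W\le b^2/L$, so $U^T_{ij}\ge\hat S^T_{ij}+B(W)$ in every row. Therefore
$$(S_{ij}-U_{ij}^T)^+\le\max_{\theta\in\Theta}\theta(\log M_\theta-L)^+\le e^{-L}\sum_{\theta\in\Theta}\theta M_\theta .$$
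The expectation is at most $e^{-L}\cdot2b/L=a/(mkL)$. There are at most $2mk$ entries and $L\ge2$, which proves the first claim.

For the second claim we may ignore row $0$, since it is an average of the others. Take $\theta=b/L$. By (4), $\hat A^t_{ij}/\theta\le b/T\le1$. So $e^z\le1+z+z^2$ gives
$$\mathbb Ee^{(\hat S^T_{ij}-S_{ij})/\theta}\le e^{b^2/(L\theta^2)}=e^L.$$
By Jensen's inequality, the expected maximum is at most $\theta\log(1+mke^L)\le2b$. ∎

## 4 Lower bounds

The adversary has two threats. It can set all remaining payoffs to zero, so that the cost of past exploration is never recovered. It can also make an old, apparently irrelevant entry decide the value. The first threat limits exploration and the second demands it.

**Theorem 2.** *There is a universal constant $c>0$ such that the following holds whenever $1\le a\le b\le cT$ and $\log(mk)\le cT$.*

1. *If an algorithm is $(a,b)$-accurate against oblivious adversaries, then $ab^2\ge c\,mkT^2L$.*
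2. *If an uncorrelated algorithm is $(a,b)$-accurate against adaptive adversaries, then $b^4\ge c\,mkT^3L$.*

*For accuracy in the mean, both conclusions hold with $\log(mk)$ in place of $L$.*

### 4.1 Limits on exploration

In this section payoffs lie in $[-2,2]$. Mapping them affinely to $[0,1]$ divides $D$ by four, which affects only constants. Accuracy extends to randomized adversaries by averaging.

Let $n=\lfloor T/9\rfloor$. Call the entries in $\mathcal H=\{(i,j):i,j\ge2\}$ *hidden*, and note that $|\mathcal H|\ge mk/4$. Each hidden entry has a sign $\sigma_{ij}\in\{\pm1\}$. Unless stated otherwise, the signs are independent and uniform.

An *opening* is a fixed number of initial rounds, at most $4n$, of which exactly $n$ are *live*. Whether a round is live is determined by the history before it. The matrices are
$$A^t=M^t+\mathbf 1\{t\text{ is live}\}Z^t .$$
Here $M^t$ is deterministic with entries in $[-1,1]$. The matrix $Z^t$ vanishes outside $\mathcal H$. On $\mathcal H$ it has fresh independent $\pm1$ entries with means $\varepsilon\sigma_{ij}$.

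Let $N_{ij}$ count the live rounds in which hidden entry $(i,j)$ is played, and let $N=\sum_{\mathcal H}N_{ij}$. We say that the algorithm takes *at most $s$ samples per entry* if, for every $\varepsilon\in(0,1/2]$,
$$\mathbb P(N>s|\mathcal H|)\le1/100. \tag{6}$$

*Proof of Theorem 2.* Let $\Lambda=L$, or $\Lambda=\log(mk)$ in the case of accuracy in the mean. For each part we construct an opening that satisfies (6).

If $c$ is small enough, then $n\ge T/10$ and the side conditions of Lemma 3 below hold for both values of $s$ that we use. Since $b\le cT$, the minimum in that lemma cannot equal $1$. The lemma then gives
$$b^2s\ge c_0^2\,n^2\Lambda. \tag{7}$$

**Part 1.** Use $n$ rounds, all live. Let $M^t$ equal $1$ in column $1$ and $-1$ elsewhere. This adversary is oblivious.

Suppose zero matrices follow the opening. Column $1$ pays $1$ and every other entry pays at most $0$, so $V(S)=n$ and $D\le-N$. Thus $\mathbb EN\le a$. By Markov's inequality, (6) holds with $s=400a/(mk)$. Substituting in (7) proves part 1.

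**Part 2.** Use two halves of $2n$ rounds each. In the first half no round is live, and $M^t$ is as in part 1. If zero matrices followed this half, the value would be $2n$. So the expected payment in it is at least $2n-a$.

In the second half, $M^t$ equals $-1$ at $(1,1)$ and $+1$ elsewhere. Put $d_t=1-p^t_{11}$ and $\kappa=400b/n$. Until $n$ live rounds have occurred, declare a round live if $d_t\le\kappa$, or if $n$ rounds of this half have already been passed over.

After both halves, the first row of the summed matrix is zero and its first column is nonnegative. Its value is therefore $0$. In the second half, entry $(1,1)$ pays $-1$ and every other entry pays at least $0$. Following the opening with zero matrices gives
$$b\ge\mathbb ED\ge-a+\mathbb E\sum_td_t,$$
where the sum is over the second half. Hence $\sum_td_t\le\kappa n$ with probability at least $1-1/200$. On that event fewer than $n$ rounds have $d_t>\kappa$, so every live round has $d_t\le\kappa$.

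A hidden entry is played only if both players leave action $1$. Each does so with probability at most $d_t$. Because $p^t$ is a product, a hidden entry is played with probability at most $d_t^2$. Live rounds with $d_t\le\kappa$ therefore contribute at most $n\kappa^2$ hidden plays in expectation. They contribute more than $200n\kappa^2$ with probability at most $1/200$.

So (6) holds with $s=800n\kappa^2/(mk)$, a constant multiple of $b^2/(nmk)$. Substituting in (7) proves part 2. ∎

### 4.2 The cost of exploring too little

**Lemma 3.** *Suppose an algorithm takes at most $s>0$ samples per entry in some opening, and*
$$n\ge\max\{30000s,\ 192\log(mk),\ 32\log(b/a)\}.$$
*Suppose it is $(a,b)$-accurate in the mean, whatever the signs, whenever this opening is followed by a fixed sequence of matrices. Then, for a universal $c_0>0$,*
$$b\ge c_0\,n\min\{1,\sqrt{\Lambda/s}\}$$
*with $\Lambda=\log(mk)$. If it is $(a,b)$-accurate, the same holds with $\Lambda=L$.*

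*Proof.* We start with four facts.

(F1) Let $X$ be the sum of $Z^t$ over the live rounds, so $|X_{ij}|\le n$. By Hoeffding's inequality, a hidden $X_{ij}$ exceeds its mean $\varepsilon\sigma_{ij}n$ by more than $\varepsilon n/2$ with probability at most $e^{-\varepsilon^2n/8}$. The same bound holds for the lower tail.

(F2) Let $C$ have entries in $[-3n,3n]$. Playing $(C-\sum_tM^t)/(4n)$ for the $4n$ rounds after the opening makes the summed matrix equal to $X+C$. We call this *closing with $C$*. At least $n$ rounds remain.

(F3) Let $s_0=\lfloor100s\rfloor$. When $N\le s|\mathcal H|$, at most a $1/100$ fraction of hidden entries have $N_{ij}>s_0$. By (6), the average of $\mathbb P(N_{ij}>s_0)$ over $\mathcal H$ is at most $1/50$.

(F4) The likelihood ratio between $\pm1$ variables with means $\varepsilon$ and $-\varepsilon$ has second moment $1+4\varepsilon^2/(1-\varepsilon^2)\le e^{6\varepsilon^2}$ under its denominator. So the likelihood ratio of the first $\min(N_{ij},s_0)$ live observations of an entry has second moment at most $e^{6\varepsilon^2s_0}$.

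**The factor $\log(mk)$.** We bound $a+b$ from below. The map $A\mapsto-A^\top$ exchanges the players, preserves $a+b$ and maps openings to openings. So we may assume $k\ge m$. Put
$$K=k-1,\qquad\varepsilon^2=\min\Big\{\frac14,\frac{\log2K}{600s}\Big\},\qquad h=\lfloor\varepsilon n/2\rfloor .$$
Then $\frac12\log(mk)\le\log2K\le\log(mk)$ and $\varepsilon^2n\ge48\log2K$. In particular $h\ge\varepsilon n/4$.

Draw $(I,J)$ uniformly from $\mathcal H$. We use true signs $\sigma$ and nominal signs $\bar\sigma$, under two laws.

- Under $\mathbb Q_0$, $\bar\sigma$ is uniform and $\sigma=\bar\sigma$.
- Under $\mathbb Q_1$, $\bar\sigma$ is uniform subject to $\bar\sigma_{IJ}=-1$. The true signs agree with it, except that $\sigma_{IJ}=+1$.

Run the opening with $\sigma$, and close with
$$C_{ij}=3n\quad(i\ne I),\qquad C_{I1}=\varepsilon n,\qquad C_{Ij}=-\bar\sigma_{Ij}\varepsilon n\quad(j\ge2).$$
Row $I$ is now dominant for the minimizer, so the value is its largest entry.

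Consider two endings. The first uses only zero matrices. The second is a *probe*: for $h$ rounds column $1$ pays $1$ and all other columns pay $0$, and then zero matrices follow. Let $F\in[0,h]$ be the payment collected during the probe. Let $\delta\in[0,h]$ be the increase in value that the probe causes. Play before the ending is the same in both cases. Subtracting the two accuracy guarantees gives, under either law,
$$|\mathbb EF-\mathbb E\delta|\le a+b. \tag{8}$$

By (F1), all hidden entries of row $I$ are within $\varepsilon n/2$ of their means, except with probability $2Ke^{-\varepsilon^2n/8}\le1/32$. Assume that they are.

- Under $\mathbb Q_0$, entry $(I,1)$ is already the largest in its row, so $\delta=h$.
- Under $\mathbb Q_1$, entry $(I,J)$ is at least $3\varepsilon n/2\ge\varepsilon n+h$, so $\delta=0$.

Together with (8), this gives
$$\mathbb E_0F-\mathbb E_1F\ge\tfrac{15}{16}h-2(a+b). \tag{9}$$

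Let $\omega$ consist of $I$, $\bar\sigma$ and the observed history of the opening. Given $\omega$, the law of $F$ is the same under $\mathbb Q_0$ and $\mathbb Q_1$. It remains to compare the two laws of $\omega$.

Define $\mathbb Q_1'$ like $\mathbb Q_1$, except that live observations of $(I,J)$ after the first $s_0$ have mean $-\varepsilon$. Conditioning on one sign at most doubles a probability. By coupling and (F3), the laws of $\omega$ under $\mathbb Q_1$ and $\mathbb Q_1'$ are within total variation distance $1/25$.

The density of $\omega$ under $\mathbb Q_1'$ relative to $\mathbb Q_0$ is
$$\ell=\frac2K\sum_{j\ge2}\mathbf 1\{\bar\sigma_{Ij}=-1\}\,\ell_j ,$$
where $\ell_j$ is the truncated likelihood ratio from (F4) for entry $(I,j)$. Condition on $I$ and $\bar\sigma$, and consider columns with negative nominal sign. For each, $\mathbb E_0\ell_j^2\le e^{6\varepsilon^2s_0}\le2K$. For two different ones, $\mathbb E_0\ell_j\ell_{j'}=1$: at most one factor changes in each round, so their product is a martingale. Averaging over the signs,
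$$\mathbb E_0\ell^2\le\frac4{K^2}\Big(\frac K2\cdot2K+\frac{K(K-1)}4\Big)\le5 .$$
By Cauchy–Schwarz,
$$1=(\mathbb E_0\ell)^2\le\mathbb E_0[\min(\ell,1)]\;\mathbb E_0[\ell\max(\ell,1)]\le6\,\mathbb E_0\min(\ell,1).$$

So the laws of $\omega$ under $\mathbb Q_0$ and $\mathbb Q_1$ are within distance $5/6+1/25\le7/8$. Hence $\mathbb E_0F-\mathbb E_1F\le7h/8$. Comparing with (9) gives $2b\ge a+b\ge h/32\ge\varepsilon n/128$, which is the first claim.

**The factor $\log(b/a)$.** Now assume $(a,b)$-accuracy and put $\rho=b/a$. If $\rho<16$, then $L$ is within a constant factor of $\log(mk)$ and we are done. Otherwise set
$$\varepsilon^2=\min\Big\{\frac14,\frac{\log\rho}{1200s}\Big\}.$$
Then $e^{-\varepsilon^2n/8}\le1/\rho$ and $e^{6\varepsilon^2s_0}\le\sqrt\rho$. Suppose for a contradiction that $b\le\varepsilon n/16$.

By (F3), fix a hidden entry $(I,J)$ with $\mathbb P(N_{IJ}>s_0)\le1/50$. Let $\mathbb P_\pm$ be the law given $\sigma_{IJ}=\pm1$. Close with $C$ equal to $2n$ outside row $I$, to $0$ at $(I,J)$, and to $-2n$ on the rest of row $I$. Then use zero matrices. Entry $(I,J)$ is a saddle point, so $V(S)=X_{IJ}$.

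Let $E$ be the event that $N_{IJ}\le s_0$ and $\sum_tr_t\le0$. Apply (F1), and apply Markov's inequality to $D^+$ under $\mathbb P_-$ and to $(-D)^+$ under $\mathbb P_+$:
$$\mathbb P_-(E)\ge1-\frac1{25}-\frac{2b}{\varepsilon n}-\frac1\rho\ge\frac34,\qquad \mathbb P_+(E)\le\frac{2a}{\varepsilon n}+\frac1\rho\le\frac9{8\rho}.$$

The event $E$ depends only on the observed history. On $E$, given the other signs, the likelihood ratio of that history is the truncated ratio in (F4). Cauchy–Schwarz therefore gives
$$\frac9{16}\le\mathbb P_-(E)^2\le\sqrt\rho\;\mathbb P_+(E)\le\frac9{32},$$
a contradiction. Thus $b>\varepsilon n/16$. Since $\max\{\log(mk),\log\rho\}\ge L/3$, this bound and the first claim together prove the second. ∎

### 4.3 The minimax rates

**Corollary.** *Suppose $\log(mk)\le cT$. Against adaptive adversaries, the minimax values of $\mathbb E|D|$ and of $|\mathbb ED|$ are both*
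$$\Theta\big(\min\{T,\ (mk\log mk)^{1/3}T^{2/3}\}\big).$$
*The same is true against oblivious adversaries. Over uncorrelated algorithms, against adaptive adversaries, both are*
$$\Theta\big(\min\{T,\ (mk\log mk)^{1/4}T^{3/4}\}\big).$$

*Proof.* For the lower bounds, take $a=b$ in Theorem 2.

For the upper bounds we have $L=\log(2mk)$. Take $a=b=2(mkL)^{1/3}T^{2/3}$ for the correlated version and $a=b=2(mkL)^{1/4}T^{3/4}$ for the uncorrelated version. If $a\le T/4$, the hypotheses of Theorem 1 hold and $\mathbb E|D|\le19a$. Otherwise use $|D|\le T$. ∎

## 5 Related algorithms

Cardoso et al. [5] introduced online matrix games and showed that giving each player a no-regret algorithm does not control $D$. Following a regularized saddle point of the summed game is their method, building on [6]. They also used one-point estimates of the matrix. Zhang, Zhao, Luo and Zhou [14] study changing games under other benchmarks, including the sum of the per-round values.

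Importance weighting with an upward bias goes back to Exp3.P [1]. Running that algorithm against one fixed row already protects the column player to within $\tilde O(\sqrt{kT})$, but it can leave the row player with linear regret. Theorem 1 protects both at once.

From [11] we take the use of an optimistic matrix inside the value operator, and the temperature form of the bonus. That paper treats a fixed matrix and one controlled player, and mentions the setting of [5] only to distinguish it. Later results on instance-dependent regret [9, 15] and last-iterate convergence [7] also assume a fixed matrix. At the symmetric point $a=b$, our gain over $T^{5/6}$ comes from the sampling rule and the variance bounds obtained through Lemma 1. Optimism and the virtual row are what give the rest of the tradeoff.

Rates of $T^{2/3}$ are familiar when information must be paid for, as in partial monitoring [3] and in the tradeoff between bandit regret and estimation error [12]. Unequal regret guarantees across arms were studied by Lattimore [10]. The second-moment calculation in Lemma 3 is the standard method of sparse signal detection [8]. The change of measure at the end of its proof is in the style of high-probability bandit lower bounds [4]. Correlating players through a shared signal is due to Aumann [2].

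## 6 Conclusion

Bandit feedback raises the optimal Nash equilibrium regret of an online matrix game from about $\sqrt T$ to $T^{2/3}$, and to $T^{3/4}$ for players who randomize independently. The upper and lower bounds match in $T$, $m$ and $k$, including the logarithm. One optimistic algorithm also attains the optimal tradeoff between the two players.

Two logarithmic gaps remain away from the symmetric point. We have not determined the tradeoff for $a$ between $\sqrt{kT}$ and $\sqrt{kTL}$. For accuracy in the mean with $a\ll b$, we do not know whether the term $\log(b/a)$ is needed.
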